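# Testing and Estimating Covariance Change-Points of a High-Dimensional Linear Time Series without a Decay Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steland (2020) tests for and locates a change in bilinear forms of the covariance matrix of a high-dimensional linear time series whose coefficients decay faster than $j^{-3/4}$. We determine what remains possible when the decay condition is dropped. We assume only independent standardized innovations with bounded fourth moments and a known bound on the variances of the projections. The covariances then have no uniformly consistent estimator. Nevertheless, a change of root mean square size $\Delta$ in the central half of a sample of size $n$ can be detected, uniformly over all filters, dimensions and numbers of bilinear forms, if and only if $\Delta^2\log n\to\infty$. In this regime the logarithm of the minimax localization error is of order $\Delta^{-2}$ as $\Delta\to0$, and a change of fixed size can be located up to $O_{\mathbb P}(1)$. The rates are attained by a locally self-normalized Hilbert transform. By contrast, tests that compare linear contrasts of the observed products with fixed thresholds need $\Delta\log\log n\to\infty$. For Gaussian innovations, the worst-case detection boundary for a change in one of $L$ forms is $\sqrt{\log(nL)}/\log n$.

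**Keywords:** Change-point, High-dimensional statistics, Hilbert transform, Linear process, Long memory, Minimax lower bound, Projection

**MSC:** 62M10, 62C20, 42A50

## 1. Introduction

Covariance matrices of large panels of sensor readings or asset returns are often monitored through projections. A projection of a linear time series is again a linear process. In high dimensions, however, it can have far longer memory than any single coordinate suggests. It is therefore natural to ask how much change-point analysis depends on a restriction of the memory.

Steland (2020), building on Steland and von Sachs (2017), studies a linear time series of arbitrary dimension whose coefficients switch at an unknown time $\tau$. The coefficients are assumed to be $O(j^{-3/4-\theta/2})$, and $\ell_1$-bounded projections inherit this decay. The resulting cumulated sum (CUSUM) tests react to changes of order $n^{-1/2}$, and the CUSUM estimator of $\tau/n$ is consistent. That paper also considers $\ell_2$-bounded projections, which need not inherit any decay.

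We find the limits of these results when the filters are arbitrary and only the variances of the projections are bounded. The problem may look hopeless. Each segment can be close to a single random constant, so neither the size nor the sign of the change can be estimated consistently. Yet we show that detection and localization remain possible in every dimension, given independent standardized innovations with bounded fourth moments. For a central change the detection boundary is exactly of order $(\log n)^{-1/2}$. Above that boundary the optimal localization error for a small change of size $\Delta$ lies between $\exp(c\Delta^{-2})$ and $\exp(C\Delta^{-2})$.

The usual approach treats a covariance change as a mean change of the products of the projections. We prove that linear contrasts of these products with fixed thresholds cannot do better than $1/\log\log n$. Our statistic is instead normalized by a local maximal function. Its analysis rests on a deterministic inequality, Lemma 1, which turns the exponential tails of a Gaussian quadratic form into Gaussian tails.

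Earlier rates for covariance changes restrict the dependence. Aue et al. (2009) and Berkes et al. (2009) treat weakly dependent series of fixed dimension. Mies and Steland (2022) extend the projection approach to nonlinear series with polynomially decaying dependence. Zhai et al. (2026) obtain simultaneous inference for covariances of long-memory Gaussian series under a decay condition. Moen (2024) gives minimax testing rates for independent data. Closest in generality are Ryabko and Ryabko (2010) and Khaleghi and Ryabko (2016), who estimate change-points consistently for arbitrary stationary ergodic segments. Their results hold for each fixed law and have no rate. We know of no earlier rate for covariance changes that is uniform over all square-summable filters.

Several ideas below are borrowed. The recovery of a jump from a conjugate Fourier series goes back to Lukács (1920), and the Hilbert transform of a stationary sequence to Cotlar (1955). Gaussian tails are derived from isoperimetry and a deterministic translation estimate in Friz and Oberhauser (2010). The passage to non-Gaussian innovations follows Rotar (1979), with a soft maximum as in Chatterjee (2005). The lower bounds use the second moment method (Ingster and Suslina, 2003), with a computation familiar from multiplicative chaos (Kahane, 1985) and path detection (Arias-Castro et al., 2008). Imitating independent noises by long lags of one sequence is a device of Steland (2020).

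Section 2 gives the model and the procedure. Section 3 states the detection boundaries and Section 4 the results on estimation. All proofs are in Section 5.

## 2. Model, assumptions and procedures

### 2.1 Notation

For $x\in\mathbb R^L$ put $|x|_L=(L^{-1}\sum_l x_l^2)^{1/2}$. Convolution is denoted by $*$, and $U$ is a standard normal variable. The function
$$\psi(x)=\mathbb E(1-x|U|)_+,\qquad x\ge0,$$
is continuous, positive and decreasing, with $\psi(0)=1$. The positive constants $c,C$ may change from line to line. Unless stated otherwise they depend at most on the moment bound $\mu_4$ below.

### 2.2 Time series model and assumptions

For a square-summable sequence $\mathfrak a=(\mathbf a_j)_{j\ge0}$ in $\mathbb R^d$ let $\mathbf Y_t(\mathfrak a)=\sum_{j\ge0}\mathbf a_j\epsilon_{t-j}$. As in Steland (2020), we observe
$$\mathbf Y_t=\mathbf Y_t(\mathfrak b)\mathbf 1(t\le\tau)+\mathbf Y_t(\mathfrak c)\mathbf 1(t>\tau),\qquad 1\le t\le n.\tag{1}$$
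Let $\boldsymbol\Sigma_0$ and $\boldsymbol\Sigma_1$ be the covariance matrices of $\mathbf Y_t(\mathfrak b)$ and $\mathbf Y_t(\mathfrak c)$. For non-random pairs $(\mathbf v_l,\mathbf w_l)$, $1\le l\le L$, put $\xi_{lt}=\mathbf v_l^\top\mathbf Y_t$ and $\zeta_{lt}=\mathbf w_l^\top\mathbf Y_t$. All these objects may depend on $n$.

**Assumption (M).** The $\epsilon_i$, $i\in\mathbb Z$, are independent, with mean $0$, variance $1$ and $\mathbb E\epsilon_i^4\le\mu_4$.

**Assumption (V).** $\mathbf v_l^\top\boldsymbol\Sigma_i\mathbf v_l\le1$ and $\mathbf w_l^\top\boldsymbol\Sigma_i\mathbf w_l\le1$ for all $l$ and $i=0,1$.

Any other known variance bound reduces to (V) by rescaling. A *Gaussian model* is a model (1) that satisfies (V) and has standard normal innovations.

We do not impose Steland's condition
$$\|\mathbf a_j\|_\infty\le C(1+j)^{-3/4-\theta/2}.\tag{D}$$
For $\ell_1$-bounded projections, (D) implies (V) up to scaling.

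### 2.3 Change-point problem and procedures

The null hypothesis is $H_0:\tau=n$. Put
$$\Delta^{(l)}=\mathbf v_l^\top(\boldsymbol\Sigma_1-\boldsymbol\Sigma_0)\mathbf w_l,\qquad \Delta=\big|(\Delta^{(l)})_{l\le L}\big|_L,\qquad \tau_*=\min(\tau,n-\tau).$$
By (V), $\Delta\le2$. If all $d^2$ pairs of coordinate vectors are used, then $\Delta=d^{-1}\|\boldsymbol\Sigma_1-\boldsymbol\Sigma_0\|_F$, and no projection has to be selected. The *risk* of a test against a set of alternatives is its maximal type I error plus its maximal type II error on that set.

The CUSUM estimator is not uniformly consistent in this class.

**Example 1.** Let $X_t=\frac12\{U\cos(\pi t/n)+U'\sin(\pi t/n)\}$, where $U'$ is an independent copy of $U$. This is the weak limit, as $N\to\infty$, of the Gaussian linear processes with coefficients $(2N)^{-1/2}\cos(\pi j/n)$, $0\le j<N$. Let $Y_t=\{1+\delta\mathbf 1(t>n/2)\}X_t$ with $0<\delta<1$.

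We have $X_t^2=\varrho\{1+\cos(2\pi t/n-\phi)\}$, with $\varrho>0$ and $\phi$ uniform on $[-\pi,\pi]$. Hence the centered cumulated sum of $Y_t^2$ at $\lfloor nx\rfloor$, divided by $n\varrho$, equals
$$(2\pi)^{-1}\{\sin(2\pi x-\phi)+\sin\phi\}+O(\delta+1/n).$$
Fix a weight function that is continuous and positive on $(0,1)$. For small $\delta$ and $|\phi|$ and large $n$, the weighted criterion is larger at $x=1/4$ than anywhere near $x=1/2$. So for a small fixed $\delta$, its maximizer stays away from $1/2$ with probability bounded away from zero.

Our procedure uses the following local statistic. For $r\in\mathbb N$ let
$$\Pi_r(s)=2\big(1-|s|/(2r)\big)_+-\big(1-|s|/r\big)_+ .$$
For integers $m\ge1$ and $K\ge4$ put $\omega=\Pi_{2^{K-1}m}-\Pi_m$. This taper takes values in $[0,1]$. It vanishes for $|s|\le m$ and $|s|\ge2^Km$, and it equals $1$ for $2m\le|s|\le2^{K-1}m$. The odd weights $\kappa_s=\omega(s)^2/s$, with $\kappa_0=0$, therefore satisfy
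$$K/3\le\sum_{s>0}\kappa_s\le K,\qquad |\kappa_s|\le1/m.\tag{2}$$
For $2^Km<t\le n-2^Km$ define
$$F_l=\sum_s\kappa_s\,\xi_{l,t+s}\zeta_{l,t+s},\qquad E_{lk}=\frac1{2^km}\sum_{|s|\le2^km}\big(\xi_{l,t+s}^2+\zeta_{l,t+s}^2\big),$$
$$M=\frac1L\sum_{l=1}^L\max_{1\le k\le K}E_{lk},\qquad T_{m,K}(t)=\frac{|F|_L}{\sqrt{1+M}} .\tag{3}$$

The statistic is applied from coarse to fine scales. Let
$$m_0=1,\qquad K_i=4+\lfloor\tfrac1{10}\log_2m_i\rfloor,\qquad m_{i+1}=2^{K_i}m_i,$$
and let $\mathcal G_i=\{t\in m_i\mathbb Z:3m_{i+1}\le t\le n-3m_{i+1}\}$. Given $\lambda>0$, call $t\in\mathcal G_i$ *marked at level $i$* if $T_{m_i,K_i}(t)>\lambda\sqrt{K_i}$.

**Procedure.** Start with the anchor set $\{0,n\}$ and visit the levels with $\mathcal G_i\neq\emptyset$ in decreasing order. If a point marked at level $i$ lies within distance $5m_{i+2}$ of the current anchor set, make the smallest such point the only anchor. Reject $H_0$ if this happens at least once, and let $\widehat\tau$ be the final anchor. Otherwise put $\widehat\tau=n$.

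The procedure uses neither $\Delta$ nor a long-run variance. Its constants are chosen to make the proofs short and are not meant for practical use.

## 3. Detection boundaries

### 3.1 Changes measured in root mean square

**Theorem 1.** *Assume (M) and (V). For each $\alpha\in(0,1)$ there are $\lambda$ and $C$, depending only on $\alpha$ and $\mu_4$, such that for all $n,d,L$:*

*(i) under $H_0$ the procedure rejects with probability at most $\alpha$;*

*(ii) if $\tau_*\ge2$, it rejects with probability at least $1-C(\Delta^2\log\tau_*)^{-1/5}$.*

No test does better, even for a univariate Gaussian series.

**Theorem 2.** *Let $d=L=1$, $\mathbf v_1=\mathbf w_1=1$, $0<\Delta\le1/4$ and $2\le r\le n/4$. Within the Gaussian models, every test has risk at least*
$$\psi\big(C\Delta\sqrt{\log r}\big)$$
*against the alternatives with a change of size $\Delta$ and $\tau_*\ge r$.*

Let $0<\Delta_n\le1/4$ and $2\le r_n\le n/4$. By the two theorems, the risk against $\{\Delta\ge\Delta_n,\ \tau_*\ge r_n\}$ can tend to zero, uniformly in $d$, $L$ and the projections, if and only if
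$$\Delta_n^2\log r_n\to\infty .$$
For sufficiency, let $\alpha\to0$ slowly. The criterion covers early and late changes, and it involves only the length of the shorter segment.

**Remark 1.** The lower bounds are proved with finite filters. Given such a series $Y_t$, take $d$ identical coordinates $d^{-1/2}Y_t$ and $\mathbf v=\mathbf w=d^{-1/2}(1,\dots,1)^\top$. For large $d$, (D) holds with constant $1$. Hence Theorem 2 and Theorem 5(ii) below remain true under (D), if the dimension is unrestricted and the projections are only $\ell_2$-bounded. In that setting, which is considered in Theorem 4 of Steland (2020), polynomial rates require assumptions beyond (D).

**Remark 2.** Stationarity of the segments and bounded moments would not suffice for Theorem 1. Multiply white noise by a positive square wave with period $2n$ and uniformly random phase. The result is stationary. With probability about $1/4$, the sample shows one upward variance change, uniformly placed in the central half. So no test can have vanishing risk over that larger class.

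### 3.2 Tests that are linear in the products

Let $L=1$ and $W=(\xi_{1t}\zeta_{1t})_{t\le n}$. Weighted CUSUMs, moving sums, multiscale scans and $\max_t|F_1|$ are all seminorms of $W$. With a non-random critical value, none of them comes near the boundary.

**Theorem 3.** *Let $d=2$, let $\mathbf v_1,\mathbf w_1$ be the two coordinate vectors, and let $n\ge16$. Let $\mathcal N$ be a seminorm on $\mathbb R^n$ such that $\mathbb P(\mathcal N(W)>1)\le\alpha<1$ for all Gaussian null models. For $0<\Delta\le1$, the infimum of $\mathbb P(\mathcal N(W)>1)$ over Gaussian models with a change of size $\Delta$ and $\tau_*\ge n/4$ is at most*
$$\mathbb P\big(C_\alpha U^2\Delta\log\log n\ge1\big),$$
*where $C_\alpha$ depends only on $\alpha$.*

The worst-case power thus tends to zero if $\Delta\log\log n\to0$. It can tend to one only if $\Delta\log\log n\to\infty$.

### 3.3 A change in one of many bilinear forms

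The number of forms matters if the change is measured by $\Delta_\infty=\max_l|\Delta^{(l)}|$.

**Theorem 4.** *Let $n\ge128$ and $0<\Delta_\infty\le1/4$. Consider Gaussian models, and alternatives with this value of $\Delta_\infty$ and $\tau_*\ge n/4$. Put*
$$\rho=\frac{\Delta_\infty\log n}{\sqrt{\log(nL)}} .$$

*(i) For any $d$ and any $L$ pairs there is a test, not depending on $\Delta_\infty$, with risk at most $n^{-1}+C\rho^{-2/5}$.*

*(ii) If $d=L$ and $\mathbf v_l=\mathbf w_l$ is the $l$th coordinate vector, every test has risk at least $c/(1+\rho)$.*

In particular, take Gaussian coordinates with variances at most one. A central change of fixed size $\Delta_\infty\le1/4$ in the entrywise maximum norm of the covariance matrix is then uniformly detectable exactly when $\log d=o(\log^2n)$.

## 4. Change-point estimation

**Theorem 5.** *(i) Assume (M) and (V), and choose $\lambda$ as in Theorem 1. For all $n,d,L$ and $2\le r\le\tau_*$,*
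$$\mathbb P(|\widehat\tau-\tau|>r)\le C(\Delta^2\log r)^{-1/5},$$
*where $C$ depends only on $\alpha$ and $\mu_4$.*

*(ii) Let $d=L=1$, $\mathbf v_1=\mathbf w_1=1$, $0<\Delta\le1/4$ and $2\le r\le n/24$. Every estimator $\widetilde\tau$ satisfies*
$$\sup\mathbb P(|\widetilde\tau-\tau|>r)\ge\tfrac12\psi\big(C\Delta\sqrt{\log r}\big),$$
*where the supremum is over Gaussian models with a change of size $\Delta$ and $\tau_*\ge n/4$.*

Thus $|\widehat\tau-\tau|\le\exp(C_\varepsilon\Delta^{-2})$ with probability at least $1-\varepsilon$, whenever this bound does not exceed $\tau_*$. Conversely, every estimator misses by more than $\exp(c\Delta^{-2})$ with worst-case probability at least $1/3$, whenever this number lies in $[2,n/24]$.

For central changes, $\tau/n$ can be estimated uniformly consistently if and only if $\Delta^2\log n\to\infty$. For fixed $\Delta$ we obtain $\widehat\tau-\tau=O_{\mathbb P}(1)$ with no decay condition. Theorem 10 of Steland (2020) gives $o_{\mathbb P}(n)$ for the CUSUM estimator under (D).

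## 5. Proofs

### 5.1 Preliminaries

Let $g$ be a standard normal vector in a finite-dimensional Euclidean space. We use four known facts.

**(P1)** (Borell, 1975.) If $\mathcal A$ is closed and $\mathbb P(g\in\mathcal A)\ge1/2$, then $\mathbb P(\operatorname{dist}(g,\mathcal A)>x)\le e^{-x^2/2}$ for $x>0$.

**(P2)** (Carbery and Wright, 2001, Theorem 8.) Let $p$ be a vector-valued polynomial of degree at most two and $\mathcal N$ a seminorm with $\sigma^2=\mathbb E\mathcal N(p(g))^2>0$. Then $\mathbb P(\mathcal N(p(g))\le x)\le C(x/\sigma)^{1/2}$ for $x>0$, with an absolute constant $C$.

**(P3)** (Wiener's dominated ergodic theorem; see Krengel, 1985.) A strictly stationary sequence $(X_s)$ satisfies $\|\sup_{r\ge1}r^{-1}\sum_{s=1}^r|X_s|\,\|_{L_2}\le2\|X_1\|_{L_2}$.

**(P4)** Let $e$ be a random vector with finitely many values, independent of $g$, and let $e'$ be an independent copy. The law of $g+e$ has a density $\Lambda$ with respect to that of $g$, and
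$$\mathbb E\Lambda(g)^2=\mathbb E\exp\langle e,e'\rangle .$$
The total variation distance of the two laws is at most $(\mathbb E\Lambda^2-1)^{1/2}$. For every seminorm $\mathcal N$, the Jensen and Cauchy–Schwarz inequalities give
$$\mathbb E\mathcal N(e)\le\mathbb E\mathcal N(g+e)\le\big(\mathbb E\Lambda^2\cdot\mathbb E\mathcal N(g)^2\big)^{1/2}.\tag{4}$$

If $h$ is the sequence of Fourier coefficients of an integrable function $\widehat h$, its Wiener norm is $\|h\|_A=(2\pi)^{-1}\int_{-\pi}^\pi|\widehat h|$. This norm is translation invariant and satisfies
$$\|h\|_\infty\le\|h\|_A,\qquad\|hh'\|_A\le\|h\|_A\|h'\|_A,\qquad\|a*z\|_A\le\|a\|_{\ell_2}\|z\|_{\ell_2}.$$
The sequence $(1-|s|/r)_+$ has norm one, because the Fejér kernel is non-negative. The sequence $1/s$, $s\ne0$, belongs to a sawtooth function bounded by $\pi$. Hence
$$\|\omega\|_A\le6,\qquad\|\widehat\kappa\|_\infty\le36\pi.\tag{5}$$

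### 5.2 An inequality for the Wiener algebra

**Lemma 1.** *Let $h:\mathbb Z\to\mathbb R$ have finite support and $h(0)=0$. Then*
$$\Big|\sum_{s\ne0}\frac{h(s)^2}{s}\Big|\le C\,\|h\|_A\,\sup_{r\in\mathbb N}\frac1r\sum_{|s|\le r}|h(s)| .$$

The left side is a multiple of the signed area enclosed by the curve with velocity $\widehat h$, so the classical isoperimetric inequality bounds it by $C\|h\|_A^2$. We need a bound that is linear in $\|h\|_A$. For related two-sided versions of Hardy's inequality see Klemes (1993) and Sababheh (2009).

*Proof.* Assume $h\neq0$. Write $A=\|h\|_A$ and let $B$ be the supremum, so that $0<B\le2A$.

*Step 1: transfer to the line.* Fix a smooth real function $\eta$ supported in $[-1/4,1/4]$ with $\int\eta^2=1$. Put $f(x)=\sum_sh(s)\eta(x-s)$. Then
$$f(x)=\int e^{ixu}\,\nu(du),\qquad\nu(du)=(2\pi)^{-1}\widehat\eta(u)\widehat h(u)\,du.$$
Since $\widehat\eta$ decays rapidly and $\widehat h$ is periodic, $\nu$ has total variation $\|\nu\|\le CA$. Also $\int_{-r}^r|f|\le CBr$ for every $r>0$. Summing over dyadic blocks gives
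$$\Big|\int\frac{f(x)^2}x\,dx-\sum_{s\neq0}\frac{h(s)^2}s\Big|\le CA\sum_{s\ne0}\frac{|h(s)|}{s^2}\le CAB.$$
By Dirichlet's integral and dominated convergence, $\int f(x)^2x^{-1}dx=i\pi S(\nu)$, where
$$S(\nu)=\iint\operatorname{sgn}(u-u')\,\nu(du)\,\overline\nu(du').$$
It remains to show that $|S(\nu)|\le CAB$.

Call $\phi\in C^2(\mathbb R)$ a *bump* if, for some $y>0$, it vanishes outside an interval of length $3y$ and $|\phi''|\le y^{-2}$. A bump has total variation at most $9$, and $|\widehat\phi(x)|\le Cy/(1+y^2x^2)$. Splitting at the points $|x|=2^k/y$, we obtain
$$\Big|\int\phi\,d\nu\Big|\le\frac1{2\pi}\int|\widehat\phi|\,|f|\le CB.\tag{6}$$

*Step 2: reduction to few atoms.* Divide $\mathbb R$ into $J=\lceil\|\nu\|/B\rceil\le CA/B$ consecutive intervals $I_j$ with $|\nu|(I_j)\le B$. Choose $u_j\in I_j$ and put $\nu'=\sum_j\nu(I_j)\delta_{u_j}$. For every $\phi$ of bounded variation,
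$$\Big|\int\phi\,d(\nu-\nu')\Big|\le B\sum_j\operatorname{osc}_{I_j}\phi ,$$
and the sum is at most the total variation of $\phi$. Hence (6) also holds for $\nu'$. Applying the same estimate to the sign function, in each variable in turn, gives
$$|S(\nu)-S(\nu')|\le4B\|\nu\|\le CAB.$$

*Step 3: each gap between atoms contributes $O(B^2)$.* Let $\varphi$ be a smooth even probability density supported in $[-1,1]$, and put $\varphi_{xy}(u)=\varphi((u-x)/y)$. We have
$$\int\varphi_{xy}(u)\varphi_{xy}(u')\,dx=y\,(\varphi*\varphi)\big((u-u')/y\big),\qquad\int_0^\infty\varphi*\varphi=\tfrac12.$$
It follows that
$$S(\nu')=2\int_0^\infty\!\!\int_{\mathbb R}\Theta(x,y)\,\frac{dx\,dy}{y^3},\qquad\Theta=\iint(u-u')\varphi_{xy}(u)\varphi_{xy}(u')\,\nu'(du)\,\overline{\nu'}(du').$$

If $[x-y,x+y]$ contains fewer than two of the $u_j$, then $\Theta=0$, and we put $D(x,y)=0$. Otherwise let $[u_*,u_*+D]$ be the convex hull of the $u_j$ that it contains, so that $0<D\le2y$. Writing $u-u'=(u-u_*)-(u'-u_*)$ gives
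$$|\Theta|\le2\,\Big|\int(u-u_*)\varphi_{xy}\,d\nu'\Big|\;\Big|\int\varphi_{xy}\,d\nu'\Big| .$$
The second integral is $O(B)$ by (6).

Fix a smooth $\chi$ that equals $1$ on $[0,1]$ and is supported in $[-1,2]$. The first integral is unchanged if its integrand is multiplied by $\chi((u-u_*)/D)$. Since $D\le2y$, the new integrand is $CD$ times a bump. Therefore $|\Theta|\le CB^2D(x,y)$.

Finally, $D(x,y)$ is the sum of the lengths $\ell_j=u_{j+1}-u_j$ of the gaps contained in $[x-y,x+y]$. Thus
$$\int_0^\infty\!\!\int_{\mathbb R}D(x,y)\,\frac{dx\,dy}{y^3}=\sum_{j<J}\int_{\ell_j/2}^\infty\frac{\ell_j(2y-\ell_j)}{y^3}\,dy=2(J-1),$$
and $|S(\nu')|\le CJB^2\le CAB$. ∎

### 5.3 Tail bounds for the local statistic

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, in every Gaussian model, $T=T_{m,K}(t)$ has the following properties.*

*(i) If $|t-\tau|>2^Km$, then $\mathbb P(T>C_0x)\le e^{-x^2/2}$ for $x\ge1$.*

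*(ii) If $|t-\tau|\le m$, then $\mathbb P(T\le x)\le C\{x/(K\Delta)\}^{2/5}$ for $x>0$.*

*Proof.* Each of $\xi_{lt}^2$ and $\zeta_{lt}^2$ is at most the sum of the squares of two stationary Gaussian sequences with variance at most one. Applying (P3) in both time directions gives $\mathbb EM\le C$, wherever $\tau$ lies.

(i) For $z\in\ell_2(\mathbb Z)$, write $\xi_{lt}(z)$, $F(z)$, $M(z)$ and so on for the quantities computed with $z$ in place of the innovations. Only finitely many linear functionals of $z$ enter (3). We may therefore replace the innovations by a standard normal vector $g$ in a finite-dimensional subspace of $\ell_2(\mathbb Z)$. Write $F_l(g)=\langle g,Q_lg\rangle$ with $Q_l$ symmetric.

The window lies on one side of $\tau$. On it, the products $\xi_{l,t+s}\zeta_{l,t+s}$ are part of a stationary sequence with variance at most $2$. Since $\kappa$ is odd, $\mathbb EF_l=0$. The spectral representation and (5) give $\mathbb EF_l^2\le C$. Moreover $\mathbb E\|Q_lg\|^2=\operatorname{tr}Q_l^2=\mathbb EF_l^2/2$. By Markov's inequality, for a suitable $C$ the set
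$$\mathcal A=\Big\{g_0:|F(g_0)|_L^2+L^{-1}\sum_l\|Q_lg_0\|^2+M(g_0)\le C\Big\}$$
has probability at least $1/2$. By (P1), outside an event of probability $e^{-x^2/2}$ we can write $g=g_0+z$ with $g_0\in\mathcal A$ and $\|z\|\le x$.

Put $h(s)=\omega(s)\xi_{l,t+s}(z)$ and $h'(s)=\omega(s)\zeta_{l,t+s}(z)$. On the window, $\xi_l(z)$ and $\zeta_l(z)$ are convolutions of $z$ with filters of $\ell_2$-norm at most one. So $\|h\pm h'\|_A\le12x$ by (5). Both sequences vanish unless $m<|s|<2^Km$. The Cauchy–Schwarz inequality therefore gives
$$\sup_r\frac1r\sum_{|s|\le r}|h(s)\pm h'(s)|\le C\max_kE_{lk}(z)^{1/2}.$$
Now $F_l(z)=\sum_{s\neq0} h(s)h'(s)/s$ and $4hh'=(h+h')^2-(h-h')^2$. Applying Lemma 1, squaring and averaging over $l$, we obtain
$$|F(z)|_L\le Cx\sqrt{M(z)}.$$
Since $\sqrt M$ is a seminorm, $\sqrt{M(z)}\le\sqrt{M(g)}+C$. From $F_l(g)=F_l(g_0)+2\langle Q_lg_0,z\rangle+F_l(z)$ we conclude that
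$$|F(g)|_L\le C+Cx+Cx\big(\sqrt{M(g)}+C\big)\le C_0x\sqrt{1+M(g)} .$$

(ii) All positive weights fall after the change and all negative weights before it. Thus $\mathbb EF_l=\Delta^{(l)}\sum_{s>0}\kappa_s$, and $(\mathbb E|F|_L^2)^{1/2}\ge K\Delta/3$ by (2). By (P2), for every $y>0$,
$$\mathbb P(T\le x)\le\mathbb P(1+M>y)+\mathbb P(|F|_L\le x\sqrt y)\le\frac Cy+C\Big(\frac{x\sqrt y}{K\Delta}\Big)^{1/2}.$$
Take $y=(K\Delta/x)^{2/5}$. ∎

The next lemma holds because no single innovation has much influence on (3), whatever the filters are.

**Lemma 3.** *Assume (M) and (V). Let $T=T_{m,K}(t)$, and let $T^G$ be the same statistic with standard normal innovations. For $x\ge1$,*
$$\mathbb P(T>6x)\le\mathbb P(T^G>x)+\frac{CK^6}{\sqrt m},\qquad\mathbb P(T\le x)\le\mathbb P(T^G\le6x)+\frac{CK^6}{\sqrt m}.$$

*Proof.* Regard $X=(F_l,E_{l1},\dots,E_{lK})_{l\le L}$ as a point of $\mathbb R^{L(K+1)}$. On this space define
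$$\widetilde M=\frac1L\sum_l\frac1K\log\Big(1+\sum_ke^{KE_{lk}}\Big),\qquad\Psi=\frac12\log\frac{1+|F|_L^2}{1+\widetilde M}.$$
We have $\widetilde M\ge0$ everywhere. For the actual statistics $M\le\widetilde M\le M+1$, so $T/\sqrt2\le e^\Psi\le1+T$.

Let $\Phi=\chi(\Psi-\log(2x))$, where $\chi$ is a fixed smooth non-decreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[\log2,\infty)$. Then
$$\mathbf 1(T>6x)\le\Phi(X)\le\mathbf 1(T>x).$$
It suffices to show that $|\mathbb E\Phi(X)-\mathbb E\Phi(X^G)|\le CK^6m^{-1/2}$. By truncating the projected filters and passing to the limit, we may assume that finitely many innovations are involved.

Consider a direction $u=(u_{lk})_{l\le L,\,0\le k\le K}$. The first three derivatives of $\log(1+|F|_L^2)$ are bounded with respect to $|\cdot|_L$. The $j$th derivative of the $l$th soft maximum is $K^{j-1}$ times the $j$th cumulant of a random variable bounded by $\max_k|u_{lk}|$. The chain rule and Jensen's inequality give
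$$|D\Phi[u]|\le C\Big(\frac1L\sum_{l,k}u_{lk}^2\Big)^{1/2},\qquad|D^3\Phi[u,u,u]|\le\frac{CK^2}L\sum_{l,k}|u_{lk}|^3.\tag{7}$$

Each coordinate of $X$ is a sum of at most two quadratic forms $\sum_{i,j}q_{ij}\epsilon_i\epsilon_j$ with $q_{ij}=\sum_sp_sa_{si}a'_{sj}$. Here $|p_s|\le1/m$ and $\sum_s|p_s|\le2K$, and $a_{si}$ is the coefficient of $\epsilon_i$ in a projection at time $t+s$. By (1) and (V),
$$\sum_ia_{si}^2\le1,\qquad\sum_sa_{si}^2\le2,$$
and the same holds for $a'$. Hence $|q_{ii}|\le2/m$ and $\sum_i|q_{ii}|\le2K$, so $\sum_iq_{ii}(\epsilon_i^2-1)$ has variance at most $CK/m$. By (7), replacing every $\epsilon_i^2$ by $1$ changes $\mathbb E\Phi$ by at most $CKm^{-1/2}$. The same is true for Gaussian innovations.

Next,
$$\sum_jq_{ij}^2\le\Big(\sum_s|p_sa_{si}|\Big)^2\le2K\sum_s|p_s|a_{si}^2 ,$$
and similarly for the columns. So $r_i^2=\sum_j(q_{ij}^2+q_{ji}^2)$ satisfies $r_i^2\le CK/m$ and $\sum_ir_i^2\le CK^2$. Consequently $\sum_ir_i^3\le CK^{5/2}m^{-1/2}$.

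With the squares replaced, $X$ is affine in each $\epsilon_i$. A form has slope $\sum_{j\ne i}(q_{ij}+q_{ji})\epsilon_j$, whose third absolute moment is at most $Cr_i^3$ by (M). This stays true when some innovations are Gaussian. Exchange the innovations for normal variables one at a time and expand $\Phi$ to second order. The terms of order at most two have equal expectations. By (7), the remainders add up to at most
$$CK^2(K+1)K^{5/2}m^{-1/2}\le CK^6m^{-1/2}.\qquad∎$$

### 5.4 Proofs of the upper bounds

*Proof of Theorem 1 and Theorem 5(i).* The numbers $k_i=\log_2m_i$ satisfy $k_{i+1}+30\ge1.1(k_i+30)$, and $K_i$ is comparable to $k_i+30$. Therefore
$$\sum_{i\ge j}K_i^{-1/5}\le CK_j^{-1/5}.\tag{8}$$
We also have $K_{i+1}\le2K_i$, $m_{i+1}\ge16m_i$ and $m_i\ge2^{10(K_i-4)}$. The last bound shows that the error in Lemma 3 at level $i$ is at most $C16^{-K_i}$.

Let $\lambda\ge15C_0$. By Lemmas 2(i) and 3, a point $t\in\mathcal G_i$ with $|t-\tau|>m_{i+1}$ is marked with probability at most $C16^{-K_i}$. Let $\mathcal E_i$ be the event that some such point within distance $6m_{i+2}$ of $\{0,\tau,n\}$ is marked. There are at most $Cm_{i+2}/m_i\le C8^{K_i}$ candidates. Also $\mathbb ET_{m_i,K_i}\le\mathbb E|F|_L\le CK_i$ by (2) and (M). Hence
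$$\mathbb P(\mathcal E_i)\le C\min\{2^{-K_i},\,8^{K_i}K_i/\lambda\},\tag{9}$$
with $C$ independent of $\lambda$. Under $H_0$, a rejection implies that some $\mathcal E_i$ occurs. The sum of the bounds (9) tends to $0$ as $\lambda\to\infty$, by dominated convergence. This proves Theorem 1(i). From now on $\lambda$ is fixed and constants may depend on it.

Let $2\le r\le\tau_*$. We show that, with probability at least $1-C(\Delta^2\log r)^{-1/5}$, the procedure rejects and $|\widehat\tau-\tau|\le r$. This gives both remaining assertions. Since $\Delta\le2$, we may assume $r\ge7m_1$ by enlarging $C$.

Let $j$ be the largest index with $7m_{j+1}\le r$, and let $i_*$ be the largest with $4m_{i_*+1}\le\tau_*$. Then $j\le i_*$ and $\log r\le CK_j$. For $j\le i\le i_*$, choose $t_i\in m_i\mathbb Z$ with $|t_i-\tau|\le m_i$. This point belongs to $\mathcal G_i$. By Lemmas 2(ii) and 3, it fails to be marked with probability at most $C(\Delta^2K_i)^{-1/5}$.

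By (8) and (9), outside an event of probability $C(\Delta^2\log r)^{-1/5}$, all these $t_i$ are marked and no $\mathcal E_i$ with $i\ge j$ occurs. We follow the procedure in that case.

- At a level $i\ge i_*+2$ we have $\tau_*<4m_i$. Every point of $\mathcal G_i$ is then farther than $m_{i+1}$ from $\tau$, so the anchor set does not change.
- After level $i_*+1$, the anchor set is either $\{0,n\}$ or one point within $m_{i_*+2}$ of $\tau$.
- Since $\tau_*<4m_{i_*+2}$, in both cases the region searched at level $i_*$ contains $t_{i_*}$. It also lies within $6m_{i_*+2}$ of $\{0,\tau,n\}$. So the procedure rejects, and the new anchor is within $m_{i_*+1}$ of $\tau$.
- The same argument applies at each level down to $j$. After level $j$ the anchor is within $m_{j+1}$ of $\tau$.

The remaining levels move the anchor by at most $\sum_{i<j}5m_{i+2}\le6m_{j+1}$. Hence $|\widehat\tau-\tau|\le7m_{j+1}\le r$. ∎

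*Proof of Theorem 4(i).* Put $K=\lfloor\log_2n\rfloor-3$, and let $T^{(l)}_{1,K}$ be the statistic (3) computed from the $l$th pair alone. Reject if
$$T^{(l)}_{1,K}(t)>2C_0\sqrt{\log(nL)}$$
for some $l$ and some $t\in[n/4,3n/4]$. By Lemma 2(i), the level is at most $nL(nL)^{-2}\le n^{-1}$. Lemma 2(ii), applied at $t=\tau$ to a pair with $|\Delta^{(l)}|=\Delta_\infty$, bounds the type II error by $C\rho^{-2/5}$. ∎

### 5.5 Proofs of the lower bounds

**The noise.** Let $b_k=2^{-k}\mathbf 1_{\{0,\dots,2^k-1\}}$. For independent standard Gaussian white noises $g^{(0)},\dots,g^{(K)}$ put
$$Z^{(k)}=2^{k/2}\,b_k*g^{(k)}.$$
Each $Z^{(k)}$ is stationary with variance one. Let $U$ be independent of these processes.

They fit into model (1) as follows. For $N\ge n+2^K$, take
$$g_t^{(k)}=\epsilon_{t-3kN},\qquad U_t=N^{-1/2}\sum_{j=0}^{N-1}\epsilon_{t-3(K+1)N-j}.$$
On $\{1,\dots,n\}$ the resulting processes use disjoint sets of innovations, and $\operatorname{Cov}(U_s,U_t)=1-|s-t|/N$. So $(U_t)_{t\le n}$ tends in law to $(U,\dots,U)$ as $N\to\infty$. Further shifts give independent copies.

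**Hiding a step.** Write $S_\tau=\mathbf 1_{(\tau,\infty)}$ and $D_{k,\tau}=b_k*\mathbf 1_{(\tau,\tau+2^k]}$. Since $b_{k+1}*S_\tau=\frac12b_k*(S_\tau+S_{\tau+2^k})$, telescoping gives
$$S_\tau=b_K*S_\tau+\frac12\sum_{k=0}^{K-1}D_{k,\tau}.\tag{10}$$
Adding the unit vector $e_k(\tau)=2^{-k/2}\mathbf 1_{(\tau,\tau+2^k]}$ to $g^{(k)}$ adds $D_{k,\tau}$ to $Z^{(k)}$.

Let $\tau,\tau'$ be independent and uniform on a set of $2^K$ consecutive integers. Put
$$\Omega=\#\{0\le k\le K:|\tau-\tau'|<2^k\}.$$
Then $1\le\Omega\le K+1$ and $\mathbb P(\Omega\ge j)\le2^{2-j}$. Hence
$$\sum_{k=0}^K\langle e_k(\tau),e_k(\tau')\rangle\le\Omega,\qquad\mathbb E\exp(x\Omega)\le1+Cx\quad\text{for }0\le x\le\tfrac12.\tag{11}$$

**The model.** For $0<\Delta\le1/4$ let $\delta>0$ solve $\delta+\delta^2=\Delta$, and consider
$$Y_t=\frac1{\sqrt{2(K+1)}}\sum_{k=0}^KZ_t^{(k)}+\Big(\frac12+\delta S_\tau(t)\Big)U.\tag{12}$$
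Its variance changes from $3/4$ to $3/4+\Delta\le1$. With $U_t$ in place of $U$, it is a Gaussian model with finite filters and the same variances. The white noise $Z^{(0)}$ makes the covariance matrix of (12) non-singular, so the laws converge in total variation as $N\to\infty$. In lower bounds we may therefore treat (12) as a Gaussian model.

Let $\mathcal T\subset(t_0,t_0+4\cdot2^K]$ consist of $2^K$ consecutive integers. Let $P_{\mathcal T}$ be the law of (12) when $\tau$ is uniform on $\mathcal T$. Let $P_*$ be the law when $S_\tau$ is replaced by the ramp $b_K*S_{t_0}$.

**Lemma 4.** *Put $\gamma=\delta U\sqrt{2(K+1)}$. Given $U$, the law $P_{\mathcal T}$ arises from $P_*$ by a random shift of the white noises, whose density $\Lambda$ satisfies*
$$\mathbb E(\Lambda^2\mid U)\le e^{5\gamma^2(K+1)},\qquad\text{and}\qquad\mathbb E(\Lambda^2\mid U)\le1+C\gamma^2\quad\text{if }\gamma^2\le\tfrac1{10}.$$
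*In particular, the conditional total variation distance of $P_{\mathcal T}$ and $P_*$ is at most $C|\gamma|$.*

*Proof.* We have $b_K*S_\tau=b_K*S_{t_0}-b_K*\mathbf 1_{(t_0,\tau]}$. By (10), the required shift of $(g^{(0)},\dots,g^{(K)})$ is $\gamma e(\tau)$, where
$$e(\tau)=\Big(\tfrac12e_0(\tau),\dots,\tfrac12e_{K-1}(\tau),\,-2^{-K/2}\mathbf 1_{(t_0,\tau]}\Big).$$
Now $\langle e(\tau),e(\tau')\rangle\le\Omega/4+4\le5\Omega$. The claims follow from (P4) and (11). For $\gamma^2>1/10$ the bound on the distance is trivial. ∎

*Proof of Theorem 2.* Choose $K$ with $r/2<2^K\le r$. Put $\mathcal T=\lfloor r\rfloor+\{1,\dots,2^K\}$ and $t_0=-2^K$. Every $\tau\in\mathcal T$ has $\tau_*\ge r$. The ramp equals $1$ on $\{1,\dots,n\}$, so $P_*$ is a null model. Since $|\gamma|\le C\Delta\sqrt{\log r}\,|U|$, Lemma 4 shows that the risk of every test is at least
$$1-\|P_{\mathcal T}-P_*\|_{TV}\ge\mathbb E(1-C|\gamma|)_+\ge\psi\big(C\Delta\sqrt{\log r}\big).\qquad∎$$

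*Proof of Theorem 5(ii).* Choose $K$ with $2r\le2^K<4r$. Put
$$t_0=\lfloor n/4\rfloor,\qquad\mathcal T_1=t_0+\{1,\dots,2^K\},\qquad\mathcal T_2=\mathcal T_1+2^{K+1}.$$
Both sets lie in $[n/4,3n/4]$, and their distance exceeds $2r$. By Lemma 4 and the triangle inequality, applied conditionally on $U$,
$$1-\|P_{\mathcal T_1}-P_{\mathcal T_2}\|_{TV}\ge\psi\big(C\Delta\sqrt{\log r}\big).$$
The test that selects the set nearer to $\widetilde\tau$ errs only if $|\widetilde\tau-\tau|>r$. One of its two error probabilities is at least half of this bound. ∎

*Proof of Theorem 4(ii).* Use the construction of Theorem 2 with $r=n/4$ and $\Delta=\Delta_\infty$. Under the null hypothesis, let the $L$ coordinates be independent with law $P_*$. Under the alternative, let one uniformly chosen coordinate have law $P_{\mathcal T}$ instead. Denote by $U_l,\gamma_l,\Lambda_l$ the quantities of Lemma 4 for coordinate $l$.

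On the event $|U_l|\le c/\rho$ we have $\gamma_l^2\le Cc^2\log(nL)/\log n$. For small $c$ this gives $\mathbb E(\Lambda_l^2\mid U_l)\le2L$: use the second bound of Lemma 4 if $L\le n$, and the first if $L>n$.

On the space of all underlying normal variables, the likelihood ratio is at least
$$\Lambda'=\frac1L\sum_l\mathbf 1(|U_l|\le c/\rho)\,\Lambda_l .$$
Let $p=\mathbb P(|U|\le c/\rho)$. By independence, $\mathbb E\Lambda'=p$ and $\mathbb E\Lambda'^2\le p^2+2p\le3p$. By the Cauchy–Schwarz inequality, the risk of every test is at least
$$\mathbb E\min(1,\Lambda')\ge\mathbb E\frac{\Lambda'}{1+\Lambda'}\ge\frac{(\mathbb E\Lambda')^2}{\mathbb E\Lambda'+\mathbb E\Lambda'^2}\ge\frac p4\ge\frac{c'}{1+\rho}.\qquad∎$$

*Proof of Theorem 3.* We apply $\mathcal N$ to sequences on $\mathbb Z$ by restricting them to $\{1,\dots,n\}$. By (P2) and the level condition, every Gaussian null model satisfies
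$$\mathbb E\mathcal N(\xi\zeta)^2\le C_\alpha.\tag{13}$$
Let $K=\lceil\log_2n\rceil$ and let $\tau$ be uniform on $\{1,\dots,2^K\}$. We split (10) into $O(\log K)$ pieces. Each piece is written as a product of two signals, one hidden in $\xi$ and the other in $\zeta$.

For a power of two $p\le K$, put
$$\mathcal K_p=\{k\ge0:p\le K-k<2p\},\qquad\ell=2^{K-p},\qquad h_\tau=\sum_{k\in\mathcal K_p}D_{k,\tau}.$$
The sets $\mathcal K_p$ partition $\{0,\dots,K-1\}$. Define $i$ by $i\ell<\tau\le(i+1)\ell$, so that $i$ is uniform on $2^p$ values. The sequence
$$f_i=b_{K-p}*\mathbf 1_{((i-1)\ell,(i+3)\ell]}$$
equals $1$ on $[i\ell,(i+3)\ell]$, which contains the support of $h_\tau$. Hence
$$\tfrac19h_\tau=\big(\tfrac13p^{1/2}f_i\big)\big(\tfrac13p^{-1/2}h_\tau\big).$$
Let $\zeta=p^{-1/2}\sum_{k\in\mathcal K_p}Z^{(k)}$, and let $\xi$ be an independent copy of $Z^{(K-p)}$. This pair is a Gaussian null model.

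Condition on $i$. The shifts $e_k(\tau)/3$, $k\in\mathcal K_p$, add $\frac13p^{-1/2}h_\tau$ to $\zeta$. By (11) with $K-p$ in place of $K$, they have $\mathbb E\Lambda^2\le C$. So (4) gives
$$\mathbb E\{\mathcal N(h_\tau)\mid i\}\le C\,\mathcal N'\big(\tfrac13p^{1/2}f_i\big),$$
where $\mathcal N'(x)=(\mathbb E\mathcal N(x\zeta)^2)^{1/2}$ is again a seminorm.

Next, shifting the white noise of $\xi$ by $\frac13(p/\ell)^{1/2}\mathbf 1_{((i-1)\ell,(i+3)\ell]}$ adds $\frac13p^{1/2}f_i$ to $\xi$. These shifts have squared norm $4p/9$ and are orthogonal when $|i-i'|>3$. Thus
$$\mathbb E\Lambda^2\le1+7\cdot2^{-p}e^{4p/9}\le8.$$
A second application of (4), together with (13), yields
$$\mathbb E\mathcal N(h_\tau)\le C\big(\mathbb E\mathcal N'(\xi)^2\big)^{1/2}=C\big(\mathbb E\mathcal N(\xi\zeta)^2\big)^{1/2}\le C_\alpha.$$

On $\{1,\dots,n\}$, the remaining term $b_K*S_\tau$ is the product of $D_{K,\tau}$ and $b_K*\mathbf 1_{(-2^K,2^K]}$. These factors are produced by shifts of norm at most $\sqrt2$ in two independent copies of $Z^{(K)}$. The same two steps give $\mathbb E\mathcal N(b_K*S_\tau)\le C_\alpha$.

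Summing the pieces, we get $\mathbb E\mathcal N(S_\tau)\le C_\alpha\log\log n$. Since $\mathbb P(n/4\le\tau\le3n/4)\ge1/8$, some fixed $\tau$ in this range has $\mathcal N(S_\tau)\le C_\alpha\log\log n$.

For this $\tau$ take $\xi_t=U_t$ and $\zeta_t=\Delta U_tS_\tau(t)$. The covariance changes from $0$ to $\Delta$, and $\mathcal N(W)$ tends in law to $\Delta U^2\mathcal N(S_\tau)$ as $N\to\infty$. The assertion follows from the portmanteau theorem. ∎
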